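# Exact multiplicative control of moving zero surfaces of the reaction-diffusion equation, with crossings and changes of topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which evolutions of the zero set can be produced exactly in the equation $u_t=\Delta u+v(x,t)u$ by a bounded multiplicative control $v$. The evolution is prescribed as the sign of a smooth function $f(x,t)$. Its zeros may be singular, subject to an explicit nondegeneracy assumption. We prove that the evolution can be produced near every compact set if and only if two algebraic identities hold at each zero of $f$. Thus there is no global obstruction. The criterion fails without nondegeneracy.

For smoothly moving, nowhere tangent hypersurfaces, the identities require equal angles and a linear relation between mean curvatures along intersections, and they leave the velocities free. At an interior Morse change of topology, where the zero set is $t=\tau(x)$, they require $\Delta\tau=-1$.

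For the Dirichlet problem, the criterion is sufficient in any bounded Lipschitz domain when it holds near the closed cylinder, and it gives exact steering between compatible states. On a parallelepiped it is necessary up to the boundary for patterns that are odd across the faces. There, every Morse-type evolution without births of nodal domains can be followed after a uniformly small deformation.

## 1. Introduction

The study of multiplicative controls for distributed systems goes back to Ball, Marsden and Slemrod [4]. For parabolic equations, Khapalov [16] proved approximate controllability between nonnegative states. Duca, Pozzoli and Urbani [12] obtained small-time results, with finitely many scalar controls, for states of equal sign.

When the state changes sign, its zeros have to be moved. In one dimension this was done by Cannarsa and Khapalov [8] and by Cannarsa, Floridia and Khapalov [7]. In [17], Khapalov treated states on a parallelepiped that vanish on hyperplanes parallel to the faces.

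The method of [17] gives no hold on the zero set at intermediate times. Section 2 of that paper discusses hypothetical evolutions of zero curves allowed by the maximum principle. Its Remark 3.9 points to the difficulty of maintaining the geometry of the zero surfaces during the steering. This leads to the problem studied here: *which evolutions of the zero surfaces can a multiplicative control produce?*

Much is known about necessary properties of such zero sets. Near a zero of finite order, a solution is asymptotic to a homogeneous harmonic or caloric polynomial [5, 1, 9]. This gives the equal angles of planar nodal lines [10] and the description of colliding zeros in one dimension [2]. Damon [11] classified the generic local transitions of heat flows, and Huang and Jiang [14] bounded the size of the zero set at each time. The heat equation inside a given domain that undergoes Morse transitions is studied in [20].

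In the converse direction, the closest work we know is that of Enciso, García-Ferrero and Peralta-Salas [13]. On $\mathbb R^n$, they realize prescribed compact hypersurfaces, on successive time intervals and up to small deformations, as components of level sets of a solution. We use the control to prescribe the *entire* zero set, *exactly and at every time*, including its singular points, and we obtain conditions that are both necessary and sufficient.

**Controlled evolution system.** Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain and consider

$$u_t=\Delta u+v(x,t)u\ \text{ in }Q_T=\Omega\times(0,T),\qquad u|_{\partial\Omega}=0,\qquad u|_{t=0}=u_0. \tag{1.1}$$

The control $v$ is real and belongs to $L^\infty(Q_T)$. We do not require it to be piecewise constant in time; see Remark 3.2. For $u_0\in L^2(\Omega)$, problem (1.1) has a unique weak solution. We write $L=\partial_t-\Delta$, and $\nabla$ is always the spatial gradient.

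Section 2 shows where the difficulty lies, and Section 3 states the results. Sections 4 and 5 prove the general criterion. Sections 6 and 7 turn it into geometric conditions. An extension lemma is proved in the Appendix.

## 2. Zero sets and bounded controls: some observations

**Observation 1.** A function $u$ solves $Lu=vu$ for some bounded $v$ exactly when $|Lu|\le C|u|$. To keep the sign of a given function $f$, we try $u=e^\phi f$. The corresponding control is

$$v=\phi_t-\Delta\phi-|\nabla\phi|^2+\frac{Lf-2\nabla\phi\cdot\nabla f}{f}. \tag{2.1}$$

If $\nabla f\ne0$ on the zero set, the last term is bounded as soon as $\phi$ is smooth and has the correct normal derivative there. Hence a single smooth surface that does not meet the boundary can be moved at will.

**Observation 2.** At a singular zero this freedom is lost. A blow-up at scale $r$ replaces $v$ by $r^2v$, so the control cannot alter the equations satisfied by the first two terms of the expansion of $u$.

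*Example 2.1.* The polynomial $|x|^2+2nt$ is caloric, and its zero set is a sphere that shrinks to a point. We shall see that no bounded control can change the constant $2n$ in this collapse.

*Example 2.2.* The polynomial $t-\frac12x_1^2+x_2^2$ is caloric, and its negative set splits in two at $t=0$. Thus for $n\ge2$ the maximum principle forbids the birth of a nodal domain but allows it to split. Observation 2 of [17] needs this qualification.

**Observation 3.** Local solutions with the same sign cannot simply be joined by a partition of unity $\{\chi_j\}$. The terms $\nabla\chi_j\cdot\nabla u_j$ need not vanish on the zero set, and they then produce an unbounded control. A correction along one zero surface disturbs the surfaces that cross it. We must therefore construct one function $\phi$ that fits all the singular sets at once.

## 3. Methodology and main results

Write $z=(x,t)$ for points and $w=(\xi,s)$ for increments. Distances are parabolic:
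$$|w|=\max(|\xi|,|s|^{1/2}).$$
The closed ball of radius $r$ about $z$ is $Q_r(z)$, and $\lambda\circ w=(\lambda\xi,\lambda^2s)$.

A polynomial has *weight* $k$ if $P(\lambda\circ w)=\lambda^kP(w)$. We put $\|P\|=\max_{|w|\le1}|P(w)|$. For smooth $g$, let $J_kg(z)$ be the part of weight $k$ of the Taylor series of $g(z+w)$. We say that $g$ *vanishes to order $k$* at $z$ if $J_jg(z)=0$ for all $j<k$.

Let $f$ be a smooth real function on an open set $\mathcal U\subset\mathbb R^n\times\mathbb R$. Its *order* $d(z)$ is the least $k$ with $J_kf(z)\ne0$. Set

$$P_z=J_{d(z)}f(z),\qquad R_z=J_{d(z)+1}f(z),$$

$$S_m=\{z:d(z)\ge m\},\qquad \delta_m(z)=\min\{1,\operatorname{dist}(z,S_m)\}. \tag{3.1}$$

Thus $S_1$ is the zero set, and $\delta_1\le\delta_2\le\cdots$.

**Definition 3.1.** *The function $f$ is nondegenerate if each of its zeros $z$ has finite order and the following two properties.*

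- **(N)** *In a neighborhood of $z$, for some $c>0$,*
$$|f|\ge c\,\delta_1\delta_2\cdots\delta_{d(z)}. \tag{3.2}$$
- **(R)** *Every polynomial that vanishes at all regular zeros of $P_z$ is divisible by $P_z$. Here a zero is regular if the differential of $P_z$ in $(\xi,s)$ is nonzero there.*

The reverse of (3.2) always holds, by Lemma 5.1. So (N) says that $f$ is no smaller than its orders of vanishing force it to be.

Property (R) excludes redundant equations, such as $x_1^3$ in place of $x_1$. It holds if $P_z$ is a product of pairwise nonproportional irreducible polynomials, each of which changes sign; this follows from [6, Theorem 4.5.1]. Theorems 3.3 and 3.4 below give geometric classes in which neither property has to be checked.

**Definition 3.2.** *The pattern of $f$ is realizable in an open set $O\subset\mathcal U$ if there are $v\in L^\infty(O)$ and a continuous distributional solution of $Lu=vu$ in $O$ with $\operatorname{sign}u=\operatorname{sign}f$ at every point. In particular, $u$ and $f$ have the same zeros.*

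**Theorem 3.1.** *For a nondegenerate $f$, the following are equivalent.*

*(a) The pattern of $f$ is realizable near each of its zeros.*

*(b) At each zero $z$ there is a vector $b\in\mathbb R^n$ such that*

$$LP_z=0, \tag{3.3a}$$
$$LR_z=b\cdot\nabla P_z. \tag{3.3b}$$

*(c) The pattern of $f$ is realizable near every compact subset of $\mathcal U$, by a solution $u=e^\phi f$ with $\phi,\nabla\phi,\nabla^2\phi,\phi_t$ bounded.*

*The implication (a)$\Rightarrow$(b) does not use (N).*

**Discussion of conditions (3.3).** They hold automatically where $\nabla f\ne0$. They are unchanged if $f$ is multiplied by a smooth nonvanishing function, and so is Definition 3.1. They are pointwise: we assume neither continuity nor boundedness of $b$. Example 4.1 shows that they are not sufficient if (N) is dropped.

**Theorem 3.2.** *Let $f$ be nondegenerate in a neighborhood $\mathcal U$ of $\overline{Q_T}$ and vanish on $\partial\Omega\times[0,T]$. Suppose that (3.3) holds at every zero in $\mathcal U$.*

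*(a) There are $u_0$ and $v\in L^\infty(Q_T)$ for which the solution of (1.1) has the sign of $f$ throughout $\overline{Q_T}$.*

*(b) Suppose also that*
$$|Lf|\le C|f|\quad\text{for }t\in\{0,T\}\text{ and }x\text{ near }\overline\Omega. \tag{3.4}$$
*Then in (a) we can take $u_0=f(\cdot,0)$ and obtain $u(\cdot,T)=f(\cdot,T)$ exactly.*

*(c) With the initial state of (a) or (b), the same pattern is produced by a bounded control that vanishes outside any given neighborhood of the zero set of $f$ in $\overline{Q_T}$. The final state is then not prescribed.*

*Conversely, for nondegenerate $f$, conclusion (a) implies (3.3) at all zeros in $Q_T$. If $\Omega$ is a parallelepiped and $f$ is odd across its faces, it implies (3.3) at all zeros in $\overline\Omega\times(0,T)$.*

**Remark 3.1.** On a regular zero surface, (3.4) at $t=0$ says that the prescribed normal velocity equals $-\Delta u_0/|\nabla u_0|$. Condition (3.4) holds, for example, if $f_t=0$ at both ends and both end states are eigenfunctions of $\Delta+q$ with bounded potentials $q$. Such eigenfunctions are the auxiliary targets of [17].

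**Moving hypersurfaces.** Suppose that locally $f=f_1\cdots f_N$, with smooth factors and $\nabla f_j\ne0$ on each *sheet* $Z_j=\{f_j=0\}$. Suppose also that the spatial gradients of two different factors are not parallel at any common zero. Put

$$\nu_j=\nabla f_j/|\nabla f_j|,\qquad H_j=\operatorname{div}\nu_j.$$

Take two sheets through $z$. The *pencil* that they determine consists of all sheets through $z$ whose normals at $z$ lie in the plane spanned by their two normals.

**Theorem 3.3.** *For such an $f$, the pattern is realizable near every compact subset of $\mathcal U$ if and only if every pencil, at every point, satisfies the following two conditions.*

- **(A1)** *If it has $k$ sheets, their tangent hyperplanes make successive angles $\pi/k$.*
- **(A2)** *There is a vector $a$ with $H_j=a\cdot\nu_j$ for all its sheets.*

*In that case $f$ is nondegenerate and satisfies (3.3).*

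No velocity appears in these conditions, so a smooth motion is realizable exactly when each instantaneous configuration satisfies them.

For $k=2$, condition (A2) is empty. Hence every smooth motion of a curved orthogonal net can be followed exactly. This includes all smooth motions, without collisions, of the hyperplanes of [17].

For $k=3$, orient the normals so that their sum is zero. Then (A2) reads $H_1+H_2+H_3=0$. Compare [21] for restrictions of this kind on the zeros of planar harmonic functions.

**Changes of topology.** Let $\Omega=\prod_i(0,l_i)$ and $\omega(x)=\prod_i\sin(\pi x_i/l_i)$. Take $f=\omega F$, where $F$ is smooth on $\mathbb R^n\times\mathbb R$ and even across every face. An *event* is a point of $\overline{Q_T}$ where $F=0$ and $\nabla F=0$.

We say that $F$ is of *Morse type* if each event has $0<t<T$, $F_t\ne0$ and $\det\nabla^2F\ne0$. This is the generic case. There are then finitely many events. Near an event $(p,t_*)$, the set $\{F=0\}$ is a graph $t=\tau(x)$, and $p$ is a nondegenerate critical point of $\tau$. The event is a *birth* if $p$ is a local minimum. Let $I=\{i:p_i\in\{0,l_i\}\}$, which is empty for an interior event.

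**Theorem 3.4.** *Let $F$ be of Morse type.*

*(a) Some solution of (1.1) with bounded control has the sign of $f=\omega F$ throughout $Q_T$ if and only if, at every event,*

$$\Delta\tau(p)+2\sum_{i\in I}\tau_{x_ix_i}(p)=-1. \tag{3.5}$$

*(b) There is no birth if and only if the following holds for every $\varepsilon>0$. There is a smooth family of diffeomorphisms $\Phi_t$ of $\mathbb R^n$, commuting with the reflections in the faces, such that*

- *$\Phi_0=\Phi_T=\mathrm{id}$ and $|\Phi_t(x)-x|<\varepsilon$;*
- *some bounded control steers (1.1) exactly from $f(\cdot,0)$ to $f(\cdot,T)$, with $\operatorname{sign}u(x,t)=\operatorname{sign}F(\Phi_t(x),t)$ in $Q_T$.*

Thus, for Morse-type evolutions, the maximum principle is the only obstruction that survives small deformations.

**Remark 3.2.** Replace the control of Theorem 3.2 by its time averages $v_N$ over a fine partition of $[0,T]$. These are uniformly bounded and converge to $v$ in every $L^p$ with $p<\infty$. Since $(L-v_N)(u_N-u)=(v_N-v)u$, the solutions converge uniformly. So the piecewise static controls of [17] reproduce the sign of $f$ outside any given neighborhood of its zero set.

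## 4. Proof of Theorem 3.1: necessity

The following expansion is of a classical type [5, 1]. We include a proof because we need its second term and its uniformity.

**Lemma 4.1.** *Let $u$ be continuous on $Q_{r_0}(z)$, with $Lu=vu$ and $v$ bounded. Suppose that $|u(z+w)|\le A|w|^k$ for an integer $k\ge0$. Then there are caloric polynomials $U_k,U_{k+1}$ of weights $k,k+1$, with norms at most $CA$, such that*

$$|u(z+w)-U_k(w)-U_{k+1}(w)|\le CA|w|^{k+3/2}. \tag{4.1}$$

*The constant $C$ depends only on $n,k,r_0$ and $\|v\|_\infty$.*

*Proof.* Put $r_j=2^{-j}r_0$. Let $h_j$ be caloric in $Q_{r_j}(z)$ and equal to $u$ on its parabolic boundary. The maximum principle gives $|u-h_j|\le CAr_j^{k+2}$. The functions $g_0=h_0$ and $g_j=h_j-h_{j-1}$ therefore satisfy $|g_j|\le CAr_j^{k+2}$ on $Q_{r_j}(z)$.

Let $p_j=\sum_{l\le k+1}J_lg_j(z)$, a caloric polynomial. Interior estimates give

$$|g_j(z+w)-p_j(w)|\le CA|w|^{k+2}\quad(|w|\le r_j),$$
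$$|p_j(w)|\le CAr_j|w|^{k+1}\quad(|w|\ge r_j).$$

So $p=\sum_jp_j$ converges. For $r_{i+1}<|w|\le r_i$ we obtain
$$|u(z+w)-p(w)|\le CA(i+1)|w|^{k+2}.$$
The parts of $p$ of weight less than $k$ vanish by the hypothesis, and (4.1) follows. ∎

Now let $u$ realize the pattern near a zero $z$. Write $m=d(z)$, $P=P_z$ and $R=R_z$.

**Step 1: The solution has finite order.** Choose $e$ with $P(e,-1)\ne0$, and put $z_\lambda=z+\lambda\circ(e,-1)$. For some $\varepsilon>0$ and all small $\lambda$, the function $f$ has no zero in $Q_{\varepsilon\lambda}(z_\lambda)$. Hence neither does $u$.

Fix $\theta<1$ close to $1$. The parabolic Harnack inequality [3] gives $|u(z_{\theta\lambda})|\ge c|u(z_\lambda)|$, with $c$ independent of $\lambda$. Along a geometric sequence of values of $\lambda$, we therefore have $|u(z_\lambda)|\ge c\lambda^M$ for some $M$.

Apply Lemma 4.1 with $k=0,1,\dots$. Whenever $U_k=0$, its hypothesis holds with $k+1$. The lower bound forces this process to stop, so (4.1) holds for some $k$ with $U_k\ne0$.

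**Step 2: The leading term.** Rescaling $uf\ge0$ gives $U_kP\ge0$. Let $w$ be a regular zero of $P$. By the implicit function theorem, there are $w_\lambda\to w$ with $f(z+\lambda\circ w_\lambda)=0$. These points are zeros of $u$ too, so $U_k(w)=0$. By (R), $P$ divides $U_k$.

Next we use an orthogonality argument familiar from the division of harmonic polynomials; compare [19]. Euler's identity shows that $U_k(\cdot,-1)$ is an eigenfunction of $\Delta-\frac12\xi\cdot\nabla$ with eigenvalue $-k/2$. It is therefore orthogonal, with weight $e^{-|\xi|^2/4}$, to all polynomials of degree less than $k$. But

$$\int_{\mathbb R^n}U_k(\xi,-1)P(\xi,-1)e^{-|\xi|^2/4}\,d\xi>0.$$

Hence $k\le m$. It follows that $k=m$ and $U_m=cP$ with $c>0$. This proves (3.3a).

**Step 3: The next term.** At the points $w_\lambda$ we have

$$P(w_\lambda)+\lambda R(w_\lambda)=O(\lambda^2),\qquad P(w_\lambda)+\lambda c^{-1}U_{m+1}(w_\lambda)=O(\lambda^{3/2}).$$

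Thus $c^{-1}U_{m+1}-R$ vanishes at every regular zero of $P$. By (R), it is $P$ times a polynomial of weight one. That is,

$$U_{m+1}=c\left(R+\tfrac12(b\cdot\xi)P\right) \tag{4.2}$$

for some $b\in\mathbb R^n$. Applying $L$ gives (3.3b). This proves (a)$\Rightarrow$(b).

**Example 4.1: Property (N) cannot be dropped.** For $n=3$, let

$$f=x_1x_2-t^2x_1^2+x_3^2(t^2+tx_3+x_3^2).$$

The zeros with $\nabla f=0$ are the points $z=(0,t_0)$. There

$$P_z=\xi_1\xi_2+t_0^2(\xi_3^2-\xi_1^2),\qquad R_z=t_0\xi_3^3.$$

So (R) and (3.3) hold at every zero. For $t_0\ne0$, the only possible vector is $b=(0,0,-3/t_0)$.

Suppose that $u$ realizes this pattern near the origin. Lemma 4.1, applied with $k=0,1,2$, gives expansions at the points $(0,t_0)$ with uniform constants and with $U_2=c(t_0)P_z$. By (4.2), the coefficient of $\xi_1\xi_2\xi_3$ in $U_3$ is $-3c(t_0)/(2t_0)$. It is bounded, so $c(t_0)\to0$ as $t_0\to0$. Passing to the limit in the expansion gives $u=O(|w|^3)$ at the origin. This contradicts $c(0)>0$.

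## 5. Proof of Theorems 3.1 and 3.2: construction of the control

Since (c)$\Rightarrow$(a) is trivial, it remains to prove (b)$\Rightarrow$(c). We correct $\nabla\phi$ first on the zeros of highest order, then on those of the next order, and so on. The scheme resembles the extension of vector fields along a Lipschitz stratification [18], but each of our corrections must be a gradient.

Fix a compact set $K_0\subset\mathcal U$. The order is upper semicontinuous, so it is at most some integer $D\ge1$ on a compact neighborhood of $K_0$. Inside that neighborhood choose compact sets

$$K_0\subset K_1\subset\dots\subset K_{D+1},$$

each contained in the interior of the next. Redefine $\delta_j=1$ for $j>D$, and put $\Pi_k=\prod_{j>k}\delta_j$. By (N) and compactness, $|f|\ge c\Pi_0$ near $K_{D+1}$. Also,

$$r^{j-k}\Pi_j\le\Pi_k\qquad\text{if }j\ge k\text{ and }r\le\delta_{k+1}. \tag{5.1}$$

We use Taylor's formula in the following form. For smooth $g$, for $k\le D$, and for $z,z'\in K_{D+1}$ with $r=|z'-z|\le1$,

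$$J_kg(z')=J_kg(z)+(x'-x)\cdot\nabla J_{k+1}g(z)+O\Big(\sum_{j=k+2}^{D+1}r^{j-k}\|J_jg(z)\|+r^{D+2-k}\Big). \tag{5.2}$$

The constant is uniform for bounded families of smooth functions.

**Step 1: Upper bounds.**

**Lemma 5.1.** *Let $0\le m\le D$, let $h$ be smooth, and let $B$ be a bounded vector field that is Lipschitz for the parabolic distance. Put $h_z=h-B(z)\cdot\nabla f$, with the vector $B(z)$ frozen. Suppose that $h_z$ vanishes to order $d(z)$ at $z$ for every $z\in S_{m+1}\cap K_{m+1}$. Then, for $z\in K_m$,*

$$\|J_kf(z)\|\le C\Pi_k(z)\qquad(0\le k\le D+1), \tag{5.3}$$
$$\|J_kh_z(z)\|\le C\Pi_k(z)\qquad(m\le k\le D+1), \tag{5.4}$$
$$\|J_{m-1}h_z(z)\|\le C\delta_{m+1}(z)\Pi_m(z)\qquad(\text{if }m\ge1). \tag{5.5}$$

*Proof.* In this proof, measure $\delta_j$ to $S_j\cap K_{m+1}$. On $K_m$ this changes it only by a bounded factor. We prove the estimates on all of $K_{m+1}$ with these distances.

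We use downward induction on $k$. The cases $k\ge D$ are trivial. Let $k<D$ and $r=\delta_{k+1}(z)$. If $r=1$ there is nothing to prove. Otherwise choose $z'\in S_{k+1}\cap K_{m+1}$ at distance $r$ from $z$. Then $\delta_j(z')\le2\delta_j(z)$ for $j>k$, and $J_kf(z')=0$. Expanding about $z'$ and using (5.1), we get

$$\|J_kf(z)\|\le C\sum_{j=k+1}^{D+2}r^{j-k}\Pi_j(z)\le C\Pi_k(z).$$

This proves (5.3).

For $k\ge m$ we also have $J_kh_{z'}(z')=0$, and the same expansion bounds $J_kh_{z'}(z)$ by $C\Pi_k(z)$. Moreover,

$$\|J_k(h_z-h_{z'})(z)\|\le C|B(z)-B(z')|\,\|J_{k+1}f(z)\|\le Cr\Pi_{k+1}(z)=C\Pi_k(z).$$

This proves (5.4).

For (5.5), take $r=\delta_{m+1}(z)$, which we may assume to be less than $1$, and a nearest point $z'\in S_{m+1}\cap K_{m+1}$. Both $J_{m-1}h_{z'}(z')$ and $J_mh_{z'}(z')$ vanish. Hence

$$\|J_{m-1}h_z(z)\|\le C\sum_{j=m+1}^{D+2}r^{j-m+1}\Pi_j(z)+Cr\Pi_m(z)\le Cr\Pi_m(z).\qquad∎$$

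**Step 2: A lower bound.** For a zero $z$, define a linear map on $\mathbb R^n$ by $T_ze=e\cdot\nabla P_z$. Let $V_z$ be its kernel, and let $\pi_z$ be the orthogonal projection onto $V_z^\perp$.

**Lemma 5.2.** *For $z\in K_m$ with $d(z)=m\ge1$, and for all $e\in\mathbb R^n$,*

$$\|T_ze\|\ge c\,\Pi_m(z)\,|\pi_ze|, \tag{5.6}$$

*where $c>0$ does not depend on $z$.*

*Proof.* Write $P=P_z$. As $\lambda\to0$, the functions $\lambda^{-m}f(z+\lambda\circ w)$ converge to $P$ in $C^\infty_{\rm loc}$. Limits of rescaled points of $S_1$ are therefore zeros of $P$. A limit $w'=(\xi',s')$ of rescaled points of $S_m$ satisfies
$$0=J_{m-1}P(w')=\xi'\cdot\nabla P,$$
so $\xi'\in V_z$.

Apply $|f|\ge c\,\delta_1^{m-1}\delta_m\Pi_m$ at $z+\lambda\circ w$, divide by $\lambda^m$, and let $\lambda\to0$. This gives

$$|P(w)|\ge c\,\Pi_m(z)\operatorname{dist}(w,\{P=0\})^{m-1}|\pi_z\xi|. \tag{5.7}$$

It suffices to prove (5.6) for a unit vector $e\perp V_z$. Let $0<r<1/2$, and let $w$ maximize $|P|$ on $Q_r((e,0))$. Rescale this ball to unit size. Equivalence of norms on polynomials of bounded degree then shows that $\operatorname{dist}(w,\{P=0\})\ge cr$. Also $|\pi_z\xi|\ge1/2$. By (5.7) and (5.3),

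$$c\,\Pi_m(z)r^{m-1}\le|P(w)|\le|P(w-(e,0))|+C\|T_ze\|\le C\Pi_m(z)r^m+C\|T_ze\|.$$

A sufficiently small fixed $r$ gives (5.6). ∎

**Step 3: The induction.** Let $\mathcal W$ be the class of continuous, compactly supported functions $\phi$ on $\mathbb R^{n+1}$ that are Lipschitz in $t$ and whose gradient $\nabla\phi$ is Lipschitz for the parabolic distance.

We say that a vector $b$ *fits* at a zero $z$ if $Lf-b\cdot\nabla f$ vanishes to order $d(z)$ at $z$. Since $J_k(Lf)=LJ_{k+2}f$ and (3.3a) holds, this is equivalent to (3.3b).

For $m=D+1,D,\dots,1$, we construct $\phi_m\in\mathcal W$ such that $2\nabla\phi_m(z)$ fits at every $z\in S_m\cap K_m$. We start with $\phi_{D+1}=0$.

Given $\phi_{m+1}$, put $B=2\nabla\phi_{m+1}$ and $h=Lf$. Lemma 5.1 applies. For $z\in K_m$ of order exactly $m$, set

$$G_z=J_{m-1}h_z(z)=LR_z-T_zB(z).$$

By (3.3b), there is a unique $\beta(z)\perp V_z$ with $T_z\beta(z)=G_z$. Put $\beta=0$ on $S_{m+1}\cap K_m$. Then $B+\beta$ fits on all of $S_m\cap K_m$. By (5.5) and (5.6),

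$$|\beta(z)|\le C\delta_{m+1}(z). \tag{5.8}$$

We claim that, for $z,z'\in S_m\cap K_m$ and $r=|z-z'|$,

$$|\beta(z)-\beta(z')|\le Cr,\qquad|\beta(z)\cdot(x'-x)|\le Cr^2. \tag{5.9}$$

Write $\delta=\delta_{m+1}(z)$, $\Pi=\Pi_m(z)$, $\beta=\beta(z)$ and $\beta'=\beta(z')$. If $r\ge\delta/2$, then (5.8) gives $|\beta|+|\beta'|\le Cr$, and the claim follows.

Suppose that $r<\delta/2$. Both points then have order $m$, and $\Pi_m(z')$ is comparable to $\Pi$. Note that $\Pi_{m+1}(z)=\Pi/\delta$. Formulas (5.1)–(5.4) and the Lipschitz bound for $B$ give

$$\|T_z-T_{z'}\|\le Cr\Pi/\delta,\qquad\|G_z-G_{z'}\|\le Cr\Pi,\qquad\|T_z(x'-x)\|\le Cr^2\Pi/\delta. \tag{5.10}$$

The last estimate is (5.2) with $g=f$ and $k=m-1$, because $J_{m-1}f$ vanishes at both points. Together with (5.6) and (5.8), it gives

$$|\beta\cdot(x'-x)|\le|\beta|\,|\pi_z(x'-x)|\le Cr^2.$$

For the other half of (5.9), observe that

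$$T_z(\beta-\beta')=G_z-G_{z'}+(T_{z'}-T_z)\beta'.$$

The right side has norm at most $Cr\Pi$, so $|\pi_z(\beta-\beta')|\le Cr$.

It remains to estimate the component of $\beta-\beta'$ in $V_z$. For a unit vector $e\in V_z$, inequality (5.6) at $z'$ and (5.10) give $|\pi_{z'}e|\le Cr/\delta$. Therefore

$$|e\cdot(\beta-\beta')|=|\pi_{z'}e\cdot\beta'|\le Cr.$$

This proves (5.9).

By Lemma A.1 in the Appendix, there is $\psi\in\mathcal W$ with $\nabla\psi=\beta$ on $S_m\cap K_m$. We set $\phi_m=\phi_{m+1}+\psi/2$, which completes the induction.

**Step 4: The control is bounded.** Let $\phi=\phi_1$. Estimate (5.4) with $m=k=0$, followed by (N), gives

$$|Lf-2\nabla\phi\cdot\nabla f|\le C\Pi_0\le C|f|\quad\text{on }K_0.$$

Define $v$ by (2.1) where $f\ne0$, and set $v=0$ elsewhere. Then $v$ is bounded and $L(e^\phi f)=ve^\phi f$ almost everywhere on $K_0$. Since $K_0$ was arbitrary, Theorem 3.1 is proved. Taking $K_0=\overline{Q_T}$ gives Theorem 3.2(a).

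**Step 5: The end states.** Assume (3.4). Choose $K_{D+1}$ so that this inequality holds on
$$E=K_{D+1}\cap\{t=0\text{ or }t=T\}.$$
We add to the induction the requirement that $\phi_m$ and $\nabla\phi_m$ vanish on $E$. It is enough to prove

$$|\beta(z)|\le Cr,\qquad r=\operatorname{dist}(z,E). \tag{5.11}$$

Indeed, (5.9) then remains true after $\beta$ is extended by zero to $E$, and Lemma A.1 applies on $(S_m\cap K_m)\cup E$.

By (5.8), we may assume that $d(z)=m$ and $r<c_0\delta_{m+1}(z)$, with $c_0<1$ so small that $Q_r(z)\subset K_{D+1}$. By (3.3a), $J_jh_z(z)=0$ for $j\le m-2$. Taylor's formula and Lemma 5.1 therefore give, for $|w|\le r$,

$$|f(z+w)|+r|\nabla f(z+w)|+|h_z(z+w)-G_z(w)|\le C\Pi_m(z)r^m.$$

Also $|B(z)|\le Cr$, because $B=0$ on $E$.

If $r>0$, the top or the bottom of $Q_r(z)$ lies in $E$. On that slice, (3.4) and the last estimate give $|G_z(w)|\le C\Pi_m(z)r^m$. For either choice of sign, $\max_{|\xi|\le1}|G(\xi,\pm1)|$ is a norm on polynomials $G$ of weight $m-1$. Hence $\|G_z\|\le C\Pi_m(z)r$, and (5.6) gives (5.11).

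If $r=0$, then $B(z)=0$, and (3.4) gives $G_z(\xi,0)\equiv0$. Since $G_z=T_z\beta(z)$ is a caloric polynomial, it vanishes identically. So $\beta(z)=0$. This proves Theorem 3.2(b).

**Step 6: The support of the control, and the converse.** Let $u,v$ be as above, and let $\mathcal N$ be a relatively open neighborhood of the zero set in $\overline{Q_T}$. This set includes the lateral boundary. Choose smooth cutoffs $\eta,\chi$ with values in $[0,1]$ that vanish near the zero set. Require $\eta=1$ near $\overline{Q_T}\setminus\mathcal N$ and $\chi=1$ near $\operatorname{supp}\eta$, and extend both by zero outside $\Omega$. Solve on $\mathbb R^n\times(0,T)$

$$Ly=\chi\left(2\frac{\nabla u}{u}\cdot\nabla y-vy\right),\qquad y(\cdot,0)=1.$$

The coefficients are bounded. Hence $y$ and $\nabla y$ are bounded, and $y\ge e^{-T\|v\|_\infty}$. Where $\chi=1$ we have $L(uy)=0$.

The function $\tilde u=u(1-\eta+\eta y)$ has the same sign and initial value as $u$, and

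$$L\tilde u=(1-\eta)vu+(L\eta)u(y-1)-2\nabla\eta\cdot\nabla\big(u(y-1)\big).$$

The right side vanishes outside $\mathcal N$. It is bounded by $C|\tilde u|$, because $|u|$ is bounded below on $\operatorname{supp}\eta$. This proves (c).

The converse in $Q_T$ follows from Section 4. On a parallelepiped, extend $u$ oddly and $v$ evenly across the faces, and apply Section 4 to the extension. Theorem 3.2 is proved.

## 6. Proof of Theorem 3.3: moving hypersurfaces

At a point on $m$ sheets, $P_z$ is a nonzero multiple of $\prod_j(\nu_j\cdot\xi)$. The factors are pairwise nonproportional, so (R) holds. Let $\sigma_j$ be the reflection in $\nu_j^\perp$.

We use the following standard fact [15, Chapter 1]. Suppose that a finite set of unit vectors is invariant under the reflections orthogonal to its members. Then it contains a *simple system*: a basis of its span from which every member is obtained by successive reflections orthogonal to basis vectors.

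**Step 1: Condition (3.3a) is equivalent to (A1).** Condition (A1) at $z$ says precisely that each $\sigma_j$ permutes the tangent hyperplanes.

If this holds, $P_z$ is odd under each $\sigma_j$. Then $\Delta P_z$ vanishes on $m$ distinct hyperplanes and has degree less than $m$, so it is zero. Conversely, a harmonic $P_z$ is odd under each $\sigma_j$ by Schwarz reflection, and so $\sigma_j$ preserves its zero set.

By Section 4, (A1) is therefore necessary. From now on we assume it at every point.

**Step 2: Condition (A1) implies (N).** Consider the sheets through $z$. We first show that

$$\nu_l(z)=\pm\sigma_i\nu_j(z)\quad\Longrightarrow\quad Z_i\cap Z_j\subset Z_l\ \text{ near }z. \tag{6.1}$$

At a nearby point of $Z_i\cap Z_j$, condition (A1) supplies a sheet whose normal is the reflected normal. The normals at $z$ are pairwise nonparallel, so by continuity this sheet is $Z_l$.

Let $\mathcal J$ be any set of sheets through $z$, and let $W$ be the span of their normals at $z$. The vectors $\pm\nu_l(z)$ that lie in $W$ have a simple system. By repeated use of (6.1), the intersection of its sheets is contained, near $z$, in every sheet with normal in $W$. This intersection is a manifold of codimension $\dim W$.

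Any other sheets whose normals form a basis of $W$ intersect in a manifold of the same codimension that contains the first one. The two manifolds therefore coincide near $z$. Hence $\bigcap_{j\in\mathcal J}Z_j$ is locally cut out by a subfamily of $\mathcal J$ with independent spatial gradients. The implicit function theorem gives, near $z$,

$$\operatorname{dist}\Big(z',\bigcap_{j\in\mathcal J}Z_j\Big)\le C\max_{j\in\mathcal J}|f_j(z')|.$$

Number the sheets through $z$ so that $|f_1(z')|\le\dots\le|f_m(z')|$. Taking $\mathcal J=\{1,\dots,k\}$ gives $\delta_k(z')\le C|f_k(z')|$. The product of these inequalities is (N).

By Theorem 3.1, it remains to show that (3.3b) holds everywhere if and only if (A2) does.

**Step 3: Points with a single pencil.** Suppose that the sheets through $z$ form one pencil with $k$ members. By Step 2, they contain a common moving manifold $\Sigma$ of codimension two.

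Write $\xi=(y,\eta)$, with $y\in\mathbb R^2\simeq\mathbb C$ normal to $\Sigma$ and $\eta$ tangent to it. Choose the axes and orientations so that $\nu_j=\mathrm i\theta_j$, where $\theta_j=e^{\mathrm i\pi j/k}$ and $0\le j<k$.

Up to terms of weight three, $\Sigma$ is a graph $y=\gamma(\eta,s)$ with $\gamma$ of weight two. After multiplication by nonvanishing functions, the equations of the sheets take the form

$$f_j=\nu_j\cdot(y-\gamma)-\mu_j(\eta)\,\theta_j\cdot y+\tfrac12\kappa_j(\theta_j\cdot y)^2+O(|w|^3),$$

where each $\mu_j$ is linear. Along $\Sigma$, the first-order change in $\eta$ of the scalar product of two unit normals is $-(\mu_j-\mu_l)\,\theta_j\cdot\nu_l$. The angles are constant by (A1), so all the $\mu_j$ equal one linear form $\mu$.

With $P=\prod_j(\nu_j\cdot y)$, we obtain

$$R_z=-\gamma\cdot\nabla_yP-\mu(\eta)\,(\mathrm iy)\cdot\nabla_yP+R_0(y),\qquad R_0=\frac12\sum_j\kappa_j(\theta_j\cdot y)^2\frac{P}{\nu_j\cdot y}.$$

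The operator $L$ sends the first term to $-(L\gamma)\cdot\nabla_yP$, where $L\gamma$ is a constant vector. It annihilates the second term. So (3.3b) holds exactly when $R_0+\ell P$ is harmonic for some linear form $\ell(y)$. Equivalently, $R_0$ agrees on the $k$ lines $\mathbb R\theta_j$ with $\operatorname{Im}(Ay^{k+1})$ for some $A\in\mathbb C$.

Now $P=c\operatorname{Im}y^k$ with $c\ne0$, and

$$R_0(\theta_j)=\tfrac12ck(-1)^j\kappa_j,\qquad\operatorname{Im}(A\theta_j^{k+1})=(-1)^j\operatorname{Im}(A\theta_j).$$

Thus (3.3b) says that $\kappa_j$ is a real linear function of $\nu_j$. Since $H_j=\kappa_j-\nu_j\cdot\Delta_\eta\gamma$, this is (A2).

For an arbitrary pencil, any further sheet through the point is transverse to its manifold $\Sigma$. So the points just treated are dense in $\Sigma$. By continuity, (3.3b) everywhere implies (A2) everywhere.

**Step 4: The remaining points.** Assume (A2), and let $z$ lie on $m$ sheets whose normals span at least three dimensions. Normalize $f$ so that $P=P_z=\prod_j(\nu_j\cdot\xi)$. Put $G=LR_z$ and $f_\lambda(w)=\lambda^{-m}f(z+\lambda\circ w)$. Since $LP=0$,

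$$f_\lambda\to P,\qquad\lambda^{-1}Lf_\lambda\to G\qquad\text{in }C^\infty_{\rm loc}.$$

Let $M_j=\{(\xi,s):\nu_j\cdot\xi=0\}$. Take a point $w$ that lies on exactly the $k$ hyperplanes $M_j$ of one pencil. By Step 2, it is a limit of points $w_\lambda$ that lie on exactly the corresponding rescaled sheets.

By Step 3, there are vectors $b_\lambda$, in the planes spanned by the normals at $w_\lambda$, such that $\lambda^{-1}Lf_\lambda-b_\lambda\cdot\nabla f_\lambda$ vanishes to order $k$ at $w_\lambda$. The maps $b\mapsto b\cdot\nabla J_kf_\lambda(w_\lambda)$ on these planes converge to an injective map. So the $b_\lambda$ are bounded, and for a limit point $b(w)$,

$$G-b(w)\cdot\nabla P\ \text{ vanishes to order }k\text{ at }w. \tag{6.2}$$

On $M_j$ we have $\nabla P=P_j\nu_j$, where $P_j=P/(\nu_j\cdot\xi)$. The restriction of $P_j$ to $M_j$ is a product of powers of distinct linear forms. Each pencil of $k$ sheets containing $Z_j$ contributes one form, with exponent $k-1$.

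By (6.2), $G|_{M_j}$ is divisible by each of these powers. Since $G$ and $P_j$ have the same weight, $G=c_jP_j$ on $M_j$ for a constant $c_j$. Using (6.2) again gives $c_j=b(w)\cdot\nu_j$. Hence $c_j$ is a linear function of $\nu_j$ on each pencil.

Choose $b$ so that $c_j=b\cdot\nu_j$ on a simple system. The vectors $\nu_i$, $\nu_j$ and $\sigma_i\nu_j$ lie in one plane, so this identity passes to every sheet by successive reflections. Then $G-b\cdot\nabla P$ has weight $m-1$ and vanishes on all $m$ hyperplanes $M_j$. It is therefore zero, which is (3.3b). Theorem 3.3 is proved.

## 7. Proof of Theorem 3.4: changes of topology

Work in a neighborhood of $\overline{Q_T}$ that contains no further zeros of $(F,\nabla F)$. Away from the events, the sheets of $f$ are the faces and the set $\{F=0\}$. They are mutually orthogonal because $F$ is even. So Section 6 gives (N), (R) and (3.3) there.

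Near an event $z=(p,t_*)$, up to a nonvanishing factor,

$$f=\xi^I\,(t-\tau(x)),\qquad\xi=x-p,\qquad\xi^I=\prod_{i\in I}\xi_i.$$

Write $\tau=t_*+q_2(\xi)+q_3(\xi)+O(|\xi|^4)$, with $q_k$ homogeneous of degree $k$ and even in $\xi_i$ for each $i\in I$. Then

$$d(z)=|I|+2,\qquad P_z=\xi^I(s-q_2),\qquad R_z=-\xi^Iq_3.$$

In particular, (R) holds.

**Step 1: Property (N).** Let $z'=z+(\xi,s)$ and $\rho=|z'-z|>0$. List the numbers $|\xi_i|$, $i\in I$, and $|t-\tau|/\rho$, evaluated at $z'$, as
$$a_1\le\dots\le a_{|I|+1}.$$
Then $|f(z')|\ge c\rho\prod_ma_m$ and $\delta_{|I|+2}(z')\le\rho$. It suffices to show that $\delta_m(z')\le Ca_m$.

Fix a small $\varepsilon>0$. If $a_m\ge\varepsilon\rho$, the bound follows from $\delta_m\le\rho$. Otherwise, set to zero those coordinates $\xi_i$ that occur among the first $m$ numbers. This moves the point by $O(a_m)$. If $|t-\tau|/\rho$ is not among these numbers, the new point lies in $S_m$.

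If it is among them, then at the new point $|t-\tau|\le C\rho a_m\le C\varepsilon\rho^2$. This forces $|\xi|\ge c\rho$, and hence $|\nabla\tau|\ge c\rho$. By evenness, $\nabla\tau$ is tangent to the faces just reached. A further move of length $O(a_m)$ parallel to $\nabla\tau$ reaches $\{t=\tau\}$ and gives a point of $S_m$. This proves (N).

**Step 2: Conditions (3.3).** Direct calculation gives

$$LP_z=\xi^I\Big(1+\Delta\tau(p)+2\sum_{i\in I}\tau_{x_ix_i}(p)\Big).$$

So (3.3a) is (3.5). By parity, $LR_z$ is $\xi^I$ times a linear form in the variables $\xi_j$, $j\notin I$. For vectors $b$ with $b_i=0$ for all $i\in I$, we have $b\cdot\nabla P_z=-\xi^I\,b\cdot\nabla q_2$. Since $q_2$ is nondegenerate, every such linear form occurs. Thus (3.3b) always holds, and part (a) follows from Theorem 3.2.

**Step 3: The deformation.** A diffeomorphism preserves a nondegenerate local minimum of $\tau$, and (3.5) fails at such a point. This proves the "if" direction of (b).

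Now suppose that there is no birth. At an event, the matrix $A=\nabla^2\tau(p)$ has a negative eigenvalue. It has an orthonormal eigenbasis containing the coordinate vectors with indices in $I$. We can therefore choose a matrix $\Lambda$, diagonal in this basis, such that the Hessian $e^\Lambda Ae^\Lambda$ satisfies (3.5).

Cut off the vector field $\Lambda(x-p)$ radially to a small ball about $p$, and extend it by the reflections. Let $\Phi_t$ be its flow at time $\zeta(t)$, where $\zeta=1$ near $t_*$ and $\zeta=0$ outside a short interval. Near the event, $\Phi_t(x)=p+e^\Lambda(x-p)$. Hence $\tilde F(x,t)=F(\Phi_t(x),t)$ satisfies (3.5) there. We do this in disjoint space-time neighborhoods of all the events.

It remains to arrange (3.4). The function $g=Lf/\omega$ is smooth and even. Since there is no event at $t=0$, the vector field

$$X=-\frac{g\,\nabla F}{F^2+|\nabla F|^2}\bigg|_{t=0}$$

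is smooth, and it commutes with the reflections. Near $t=0$, let $\Phi_t$ be its flow at time $t\zeta_0(t)$, where $\zeta_0$ is a cutoff with small support that equals $1$ near $0$. Then $\Phi_0=\mathrm{id}$, and at $t=0$

$$L(\omega\tilde F)=\omega\,(g+X\cdot\nabla F)=\frac{gF}{F^2+|\nabla F|^2}\,f.$$

This is (3.4) at $t=0$. The same construction works at $t=T$.

With sufficiently small supports, $|\Phi_t(x)-x|<\varepsilon$. The function $\tilde F$ is of Morse type and agrees with $F$ at both ends. Theorem 3.2(b), applied to $\omega\tilde F$, completes the proof of Theorem 3.4.

## Appendix: A parabolic extension lemma

This is a special case of Whitney's construction [22], carried out for the parabolic distance.

**Lemma A.1.** *Let $\Gamma\subset\mathbb R^{n+1}$ be compact, and let $\beta:\Gamma\to\mathbb R^n$ satisfy (5.9) for all pairs of points of $\Gamma$. Then there is $\psi\in\mathcal W$ with $\psi=0$ and $\nabla\psi=\beta$ on $\Gamma$.*

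*Proof.* We may assume that $\Gamma$ is not empty. For $z\in\Gamma$, let $\ell_z(x')=\beta(z)\cdot(x'-x)$. By (5.9), if $|z-z'|\le r$, then

$$|\ell_z-\ell_{z'}|+r|\nabla\ell_z-\nabla\ell_{z'}|\le Cr^2\quad\text{on }Q_r(z). \tag{A.1}$$

Take a Whitney partition of unity $\{\chi_i\}$ on the complement of $\Gamma$. Its supports have bounded overlap and lie in parabolic balls whose radii $r_i$ are comparable to their distances from $\Gamma$. Moreover,
$$|\partial_x^\alpha\partial_t^j\chi_i|\le Cr_i^{-|\alpha|-2j}.$$
Let $z_i\in\Gamma$ be nearest to the $i$-th ball. Set $\psi=\sum_i\chi_i\ell_{z_i}$ off $\Gamma$, and $\psi=0$ on $\Gamma$.

Consider a point at distance $r>0$ from $\Gamma$, with nearest point $z\in\Gamma$. There $\psi-\ell_z=\sum_i\chi_i(\ell_{z_i}-\ell_z)$, so (A.1) gives

$$|\partial_x^\alpha\partial_t^j(\psi-\ell_z)|\le Cr^{2-|\alpha|-2j}. \tag{A.2}$$

Combining (A.1) and (A.2), for every $z\in\Gamma$ and every point $z'$ we obtain

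$$|\psi(z')-\ell_z(x')|\le C|z'-z|^2,\qquad|\nabla\psi(z')-\beta(z)|\le C|z'-z|. \tag{A.3}$$

The first inequality also shows that $\nabla\psi$ exists and equals $\beta$ on $\Gamma$.

Take two points at distance $\rho$. If one of them is at distance at least $2\rho$ from $\Gamma$, integrate (A.2) between them. Otherwise use (A.3) at both, with a common nearby $z\in\Gamma$. In either case the gradients differ by $O(\rho)$. If the points have the same $x$, the values differ by $O(\rho^2)$, because $\ell_z$ does not depend on time. Multiplying $\psi$ by a smooth compactly supported cutoff equal to $1$ near $\Gamma$ gives the required function. ∎
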